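# An Implicit Function Theorem for Nonlinear Programs with Nonunique Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an exact local description of the Karush-Kuhn-Tucker points of a sufficiently smooth parameterized nonlinear program whose active constraint gradients may be dependent and of varying rank. Under the Mangasarian-Fromovitz constraint qualification and a condition weaker than strong second-order sufficiency, these points and all their extreme multipliers are given by finitely many formulas built from smooth functions and bounded quotients. The number of rounds of division is at most the rank deficiency of the active gradients. This bound is attained, and the second-order condition is necessary if $C^\infty$ formulas are to exist for every $C^\infty$ parameterization. For analytic data satisfying the constraint qualification and strong second-order sufficiency, the solution, which need not be Lipschitz continuous, becomes piecewise analytic after local blowings-up of the parameter space.

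## 1 Introduction

Let $f_0,\dots,f_m$ be smooth functions on $\mathbb R^n\times\mathbb R^d$, and consider for each value of the parameter $w$ the problem

$$\text{minimize } f_0(x,w)\ \text{ subject to }\ f_i(x,w)\le0\ \ (1\le i\le s),\quad f_i(x,w)=0\ \ (i\in E),\tag{1}$$

where $E=\{s+1,\dots,m\}$. Tilts of the objective and shifts of the constraints may be among the components of $w$, but are not required. With $L=f_0+\sum_i y_if_i$, the Karush-Kuhn-Tucker (K-K-T) conditions read

$$\nabla_xL(x,y,w)=0,\qquad x\text{ is feasible},\qquad y_i\ge0,\ \ y_if_i(x,w)=0\ \ (1\le i\le s).\tag{2}$$

Following Levy and Rockafellar [14], we call $x$ a *quasi-solution* if (2) holds for some $y$. We write $S(w)$ for the set of quasi-solutions and $Y(x,w)$ for the set of multipliers.

Fix $\bar x\in S(\bar w)$, and let $I\supset E$ index the constraints active there. The Mangasarian-Fromovitz constraint qualification is the implication

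$$\sum_{i\in I}y_i\nabla_xf_i(\bar x,\bar w)=0,\quad y_i\ge0\ \ (i\in I\setminus E)\quad\Longrightarrow\quad y_i=0\ \ (i\in I).\tag{3}$$

It keeps the multipliers uniformly bounded for $(x,w)$ near $(\bar x,\bar w)$. Each $Y(x,w)$ is then the convex hull of its vertices. These are the *basic* multipliers, those for which the gradients indexed by $J(y):=E\cup\{i:y_i\ne0\}$ are linearly independent at $(x,w)$. We measure the degeneracy of the problem by

$$\delta:=\min\big\{n,\ |I|-\operatorname{rank}\{\nabla_xf_i(\bar x,\bar w):i\in I\}\big\}.$$

Put $H(y)=\nabla^2_{xx}L(\bar x,y,\bar w)$, and let $T_J$ be the subspace orthogonal to the vectors $\nabla_xf_i(\bar x,\bar w)$, $i\in J$. The strong second-order sufficient condition is

$$H(y)\text{ is positive definite on }T_{J(y)}\text{ for every }y\in Y(\bar x,\bar w).\tag{4}$$

We mostly use the following weaker condition, which allows saddle points and a multivalued $S$.

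> **(N)** Whenever $y\in Y(\bar x,\bar w)$ and $J(y)\subset J\subset I$, the quadratic form $H(y)$ is nondegenerate on $T_J$. If the gradients indexed by $J$ are dependent at $(\bar x,\bar w)$, the form is definite on $T_J$, with either sign.

When the active gradients are independent and (4) holds, the classical implicit function theorem describes the solution completely. It is smooth under strict complementarity [6] and piecewise smooth otherwise. Ralph and Dempe [18] obtained piecewise smoothness from (3), (4) and the assumption that every subfamily of active gradients has locally constant rank. See [16] for a recent survey.

Without a rank assumption, the known results are mainly estimates and approximations. Under (3) and (4) the solution is locally unique and continuous [12] and Hölder continuous of order $1/2$ [7]. It is also directionally differentiable [21, 1, 5], and second directional derivatives are studied in [10]. It can fail to be Lipschitz continuous [19]; criteria for that property are in [11]. Under (3) alone, with tilts among the parameters, $S$ is proto-differentiable [14]. For analytic problems with one parameter, general theory supplies expansions in fractional powers [4].

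A small example shows what a first-order approximation leaves undetermined. In the problem

$$\text{minimize }\tfrac12x_1^2+x_2\ \text{ subject to }\ \pm(w_1x_1-w_2)\le x_2,\tag{5}$$

conditions (3) and (4) hold at the origin. The solution has $x_1=0$ when $w_1=0$, and otherwise

$$x_1=w_1\operatorname{median}\{-1,\ w_2/w_1^2,\ 1\}.$$

The proto-derivative of $x_1$ at the origin in the direction $(1,0)$ is the whole interval $[-1,1]$. The missing information is the bounded quotient $w_2/w_1^2$. Once that quotient is admitted as a variable, the formula is piecewise smooth.

We show that quotients of this kind account for all the singular behavior. Under (3) and (N), with data of class $C^{\delta+2}$, the nearby quasi-solutions and their basic multipliers are given exactly by finitely many formulas with at most $\delta$ rounds of division (Theorem 3.2). If (N) fails, some parameterization admits no such formulas of class $C^\infty$ (Theorem 3.3). The number $\delta$ cannot be lowered (Theorem 3.4). For analytic data under (3) and (4), the piecewise smoothness of [18] is recovered without the rank assumption after local blowings-up of the parameter space (Theorem 4.1). For polynomial data, one global sequence of blowings-up suffices (Theorem 4.2).

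Our method is to substitute $\lambda\xi$ for the unknown and divide the constraints by $\lambda^2$, a device familiar from Hensel's lemma and Tougeron's implicit function theorem [22]. Bounded multipliers and definiteness force every relevant solution into the region where this substitution is valid. The substitution preserves definiteness and lowers the rank deficiency, so it can be repeated until the classical theorem applies. The repetition resembles the construction of complete collineations [23], and (N) is related to noncriticality of multipliers [9]. Section 4 parallels the work of Kurdyka and Paunescu [13] on eigenvalues of symmetric matrices.

## 2 Quotient Expansions

In this section "smooth" refers to a fixed class $C^k$, where $1\le k\le\infty$ or $k=\omega$ (real analytic). A box is a product of nondegenerate compact intervals.

Take a box $B=W\times Q_1\times\dots\times Q_\ell$ with $W\subset\mathbb R^d$ and $\ell\ge0$. Denote its points by $(w,q_1,\dots,q_\ell)$, and put $p_j=(w,q_1,\dots,q_j)$, so that $p_0=w$. Suppose given the following functions, all smooth on a neighborhood of $B$:

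- scalar functions $\lambda_j$ and vector functions $a_j,b_j$ depending only on $p_{j-1}$, for $1\le j\le\ell$;
- $\mathbb R^n$-valued functions $X_j$ depending only on $p_j$, for $0\le j\le \ell$.

Starting from $w$, compute successively

$$q_j=\left(\frac{a_j(p_{j-1})}{\lambda_j(p_{j-1})},\ \frac{b_j(p_{j-1})}{\lambda_j(p_{j-1})^2}\right),\qquad j=1,\dots,\ell.\tag{6}$$

Let $D$ be the set of $w\in W$ for which no denominator vanishes and every $q_j$ lies in $Q_j$. The mapping

$$x(w)=X_0(p_0)+\lambda_1X_1(p_1)+\lambda_1\lambda_2X_2(p_2)+\dots+\lambda_1\cdots\lambda_\ell X_\ell(p_\ell),\qquad w\in D,\tag{7}$$

is a *quotient expansion* of *depth* $\ell$ over $W$. A *branch* is a pair $(x(w),y(w))$, $w\in D$, in which $x$ is given by (7) and $y$ is a function of $p_\ell$ smooth near $B$. A branch of depth zero is simply a smooth mapping.

A mapping is a *selection* of given mappings if at each point it agrees with one of them that is defined there. On a convex set, a continuous selection of finitely many $C^1$ mappings is locally Lipschitz continuous. On an open set it is also B-differentiable [20, Section 4.1].

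Arbitrary quotients of $C^\infty$ functions can be very irregular. In (7), however, each denominator also multiplies every term that depends on it. The first two propositions rest on this feature.

**Proposition 2.1** *Let $x$ be a quotient expansion of class $C^\infty$, let $w(t)$ be a $C^\infty$ curve defined near $t=0$, and let $t_\nu\downarrow0$ with $w(t_\nu)\in D$. Then there is a $C^\infty$ curve $\xi$ with $x(w(t_\nu))=\xi(t_\nu)+O(t_\nu^N)$ for every $N$. If the expansion and the curve are analytic, $\xi$ can be taken analytic, with $x(w(t_\nu))=\xi(t_\nu)$ for large $\nu$.*

**Proof.** Start with $p_0(t)=w(t)$. Suppose $p_{j-1}(t)$ is a smooth curve taking the values prescribed by (6) at $t_\nu$ for large $\nu$. Since the box is closed, $\lambda_j,a_j,b_j,X_{j-1}$ are defined and smooth along this curve near $t=0$.

If $\lambda_j$ vanishes to infinite order at $t=0$, the terms of (7) with index at least $j$ are $O(t_\nu^N)$ for every $N$. We then let $\xi$ be the sum of the earlier terms. This cannot happen in the analytic case, because $\lambda_j\ne0$ at $t_\nu$.

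Otherwise $\lambda_j$ has finite order $e\ge0$. Boundedness of (6) along $t_\nu$ forces $a_j$ and $b_j$ to have orders at least $e$ and $2e$. Thus $q_j(t)$ extends smoothly across $t=0$, and we continue. If we reach $p_\ell(t)$, we take for $\xi$ the whole sum. ∎

**Proposition 2.2** *Let $\varphi$ be continuous on a set $Z\subset\mathbb R^d$ and a selection of finitely many quotient expansions of depth at most $\ell$. Let $Z'$ be the relatively closed set of points of $Z$ near which $\varphi$ is not a selection of finitely many smooth mappings. If $\ell=0$, then $Z'$ is empty. If $\ell>0$, then $\varphi|_{Z'}$ is a selection of finitely many quotient expansions of depth at most $\ell-1$.*

**Proof.** Let $Z_\nu$ be the subset of $Z$ where the $\nu$th expansion is defined and agrees with $\varphi$. Near a point $w^*\in Z$, the set $Z$ is covered by those $Z_\nu$ whose closure contains $w^*$. For each such $\nu$, carry out (6) at $w^*$. As long as the denominators are nonzero, $p_j$ is continuous at $w^*$, and so its value there lies in the corresponding box. If all denominators are nonzero, the expansion extends smoothly to a neighborhood of $w^*$.

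Hence, if $w^*\in Z'$, for one of these $\nu$ there is a first $j$ with $\lambda_j(p_{j-1}(w^*))=0$. As $w\to w^*$ in $Z_\nu$, the terms of (7) with index at least $j$ tend to zero. So $\varphi(w^*)$ is the value of the expansion truncated at depth $j-1$. There are only finitely many such truncations. ∎

In the analytic case the divisions can be removed by changing the parameter space. A *local blowing-up* of an analytic manifold is the blowing-up of an open subset along a closed nowhere dense analytic submanifold, possibly empty, followed by the inclusion. A *covering family* for a compact set $K$ is a finite family of mappings $\sigma_\mu$, each a finite composition of local blowings-up, whose domains $M_\mu$ contain compact sets $K_\mu$ with $K\subset\bigcup_\mu\sigma_\mu(K_\mu)$.

We use Hironaka's theorem in the local form of [2, Theorem 4.4]. Given a nonzero analytic function on a connected manifold and a compact subset, there is a covering family after which the function is, near every point and in suitable coordinates, a monomial times a nonvanishing function. Apply this to $fg(f-g)$. By [2, Lemma 4.7], one of the pulled-back functions $f,g$ then divides the other near every point. If $f$, $g$ or $f-g$ vanishes identically, this is true from the outset.

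**Proposition 2.3** *For finitely many analytic branches over $W$, there is a covering family for $W$ such that, near every point of $M_\mu$, the composition of each branch with $\sigma_\mu$ agrees, wherever it is defined, with an analytic mapping.*

**Proof.** Fix a branch and list the scalar components of $q_1,\dots,q_\ell$ in order. Given $\sigma:M\to\mathbb R^d$, call a component *resolved* at $z\in M$ if its composition with $\sigma$ agrees on $\sigma^{-1}(D)$, near $z$, with an analytic function. This holds vacuously off the closure of $\sigma^{-1}(D)$, and it survives further pullbacks.

Suppose the first $i$ components are resolved at a point $z$ of that closure. The values of their extensions at $z$ lie in the box. Hence the next component has the form $f/g$ on $\sigma^{-1}(D)$, with $f,g$ analytic near $z$ and $g\neq0$ on $\sigma^{-1}(D)$. Choose a covering family for a compact neighborhood of $z$ after which one of $f,g$ locally divides the other.

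Consider a point $z'$ of one of the new manifolds, in the closure of the preimage of $D$. If $g$ divides $f$ there, the component is resolved. If $g=fh$ with $h$ analytic, the component equals $1/h$ and is bounded on the preimage of $D$. Then $h(z')\ne0$, and again it is resolved.

By compactness, finitely many such neighborhoods suffice at each step. Proceeding through all components of all branches gives the result. ∎

## 3 Implicit Function Theorem

We begin with a system of equations, for which no constraint qualification is needed:

$$F(x,w)+\nabla_xg(x,w)^*y=0,\qquad g(x,w)=0.\tag{8}$$

Here $F$ takes values in $\mathbb R^n$, $g$ takes values in $\mathbb R^{m'}$ with $m'\le n$, and $*$ denotes transposition. Let $(\bar x,\bar y,\bar w)$ be a solution. Put $A=\nabla_xg(\bar x,\bar w)$ and $\gamma=m'-\operatorname{rank}A$. Let $H$ be the Jacobian in $x$ of $F+\nabla_xg^*\bar y$ at $(\bar x,\bar w)$, and let the columns of $P$ form a basis of $\ker A$. The orders of smoothness $\infty$ and $\omega$ are unchanged by subtracting an integer.

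**Theorem 3.1** *Suppose $F$, $g$ and $\nabla_xg$ are of class $C^k$ with $k\ge\gamma+1$. Suppose $H_0:=P^*HP$ is nonsingular and, if $\gamma>0$, that its quadratic form is definite. Then there are a box $W$ with $\bar w$ in its interior, a neighborhood $V$ of $(\bar x,\bar y)$, and finitely many branches over $W$, of class $C^{k-\gamma}$ and depth at most $\gamma$, such that:*

*(a) Each branch solves (8) throughout its domain. It has $X_0(\bar w)=\bar x$ and, if its depth is positive, $\lambda_1(\bar w)=0$.*

*(b) If $w\in W$ and $(x,y)\in V$ solve (8), and $\nabla_xg(x,w)$ has rank $m'$, then $(x,y)$ is the value at $w$ of one of the branches.*

**Proof.** The conclusions persist when $W$ and $V$ are shrunk. We use induction on $\gamma$, for all dimensions at once. If $\gamma=0$, the Jacobian of (8) in $(x,y)$ is nonsingular, and the classical implicit function theorem gives one branch of depth zero. Let $\gamma>0$.

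*Step 1: elimination of independent constraints.* Split $g=(g^1,g^2)$, and correspondingly $y$ and $A$, so that the rows of $A^1$ form a basis of the row space of $A$. Then $g^2$ has $\gamma$ components. Near $(\bar x,\bar w)$, the solutions of $g^1=0$ have a $C^k$ parameterization

$$x=\Psi(u,w)=\bar x+Pu+(A^1)^*\chi(u,w),\qquad u\in\mathbb R^{n-m'+\gamma}.$$

The matrix

$$\nabla_u\Psi=P-(A^1)^*\big[\nabla_xg^1(A^1)^*\big]^{-1}\nabla_xg^1P$$

is also of class $C^k$. Its columns span $\ker\nabla_xg^1$, and it equals $P$ at $(0,\bar w)$. Define

$$\Phi(u,w)=\nabla_u\Psi(u,w)^*\,(F+\nabla_xg^*\bar y)(\Psi(u,w),w),\qquad h(u,w)=g^2(\Psi(u,w),w).$$

The mappings $\Phi$, $h$ and $\nabla_uh$ are of class $C^k$, and all three vanish at $(0,\bar w)$. The second factor of $\Phi$ vanishes there, so $\nabla_u\Phi(0,\bar w)=H_0$. The equation $\Phi=0$ therefore has a $C^k$ solution $u(w)$ with $u(\bar w)=0$. We translate $u$ by $u(w)$ in $\Psi$, $\Phi$ and $h$, so that from now on

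$$\Phi(0,w)\equiv0.$$

With $z=y^2-\bar y^2$, system (8) is locally equivalent to $x=\Psi(u,w)$ and

$$\Phi(u,w)+\nabla_uh(u,w)^*z=0,\qquad h(u,w)=0,\tag{9}$$

together with

$$y^1=-\big[\nabla_xg^1(\nabla_xg^1)^*\big]^{-1}\nabla_xg^1\big(F+(\nabla_xg^2)^*y^2\big).\tag{10}$$

Moreover, $\nabla_xg$ has rank $m'$ exactly when $\nabla_uh$ has rank $\gamma$.

*Step 2: the scale of a solution.* Put $a(w)=\nabla_uh(0,w)$ and $b(w)=h(0,w)$. There are constants $c,C>0$ such that, near $(0,\bar w)$,

$$|\Phi(u,w)|\ge c|u|,\qquad|\nabla_uh(u,w)|\le|a(w)|+C|u|.$$

A solution of (9) in this region with $|z|\le c/(2C)$ thus satisfies

$$|u|\le(2/c)\,|a(w)|\,|z|.\tag{11}$$

If $a(w)=0$, then $u=0$ and $\nabla_uh(u,w)=0$. The solutions considered in (b) therefore have $a(w)\ne0$.

*Step 3: rescaling.* Fix a position $e$ in the matrix $a$, and put $\lambda(w)=a_e(w)$. Introduce as new independent parameters a matrix $\alpha$ of the same size as $a$ and a vector $\beta\in\mathbb R^\gamma$. For $\hat w=(w,\alpha,\beta)$, with $w$ near $\bar w$ and $\lambda(w)\xi$ small, define

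$$\hat F(\xi,\hat w)=\int_0^1\nabla_u\Phi(\theta\lambda\xi,w)\,\xi\,d\theta,$$

$$\hat g(\xi,\hat w)=\beta+\alpha\xi+\int_0^1(1-\theta)\nabla^2_{uu}h(\theta\lambda\xi,w)(\xi,\xi)\,d\theta.$$

The last integral equals $[h(\lambda\xi,w)-b-\lambda a\xi]/\lambda^2$ if $\lambda\ne0$, and $\frac12\nabla^2_{uu}h(0,w)(\xi,\xi)$ if $\lambda=0$. In both cases

$$\nabla_\xi\hat g=\alpha+\int_0^1\nabla^2_{uu}h(\theta\lambda\xi,w)(\xi,\cdot)\,d\theta.$$

Thus $\hat F$, $\hat g$ and $\nabla_\xi\hat g$ are of class $C^{k-1}$. When $\lambda\ne0$ and $(\alpha,\beta)=(a/\lambda,\,b/\lambda^2)$, we have

$$\Phi(\lambda\xi,w)=\lambda\hat F,\qquad h(\lambda\xi,w)=\lambda^2\hat g,\qquad\nabla_uh(\lambda\xi,w)=\lambda\nabla_\xi\hat g.$$

For these parameter values, (9) with $u=\lambda\xi$ is equivalent to

$$\hat F(\xi,\hat w)+\nabla_\xi\hat g(\xi,\hat w)^*z=0,\qquad\hat g(\xi,\hat w)=0,\tag{12}$$

and the two constraint Jacobians have the same rank.

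Let $\mathcal A_e$ be the compact set of matrices with all entries in $[-1,1]$ and entry $1$ in position $e$. For each $\bar\alpha\in\mathcal A_e$, the point $\xi=0$, $z=0$, $\hat w=(\bar w,\bar\alpha,0)$ solves (12). At that point the constraint Jacobian is $\bar\alpha\ne0$, so its rank deficiency is at most $\gamma-1$. The matrix playing the role of $H$ is $H_0$, which is definite on the whole space. There are $\gamma$ constraints, and $\xi$ has at least $\gamma$ components.

The induction hypothesis therefore applies. It gives a box $W'\times Q'$ around $(\bar w,(\bar\alpha,0))$, a neighborhood $V'$ of $(0,0)$, and finitely many branches for (12), of class $C^{k-\gamma}$ and depth at most $\gamma-1$. For each $e$, retain finitely many $\bar\alpha$ such that the interiors of the boxes $Q'$ cover $\mathcal A_e\times\{0\}$. Replace all the retained boxes $W'$ by a common smaller box $W$.

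Now take a solution as in (b). Choose $e$ with $|a_e(w)|$ largest, and put $\xi=u/\lambda$, $\alpha=a/\lambda$, $\beta=b/\lambda^2$. Then $\alpha\in\mathcal A_e$. By (11) we have $\xi=O(|z|)$, and $\hat g=0$ then gives $\beta=O(|z|)$. If $V$ and $W$ are small enough, $(\alpha,\beta)$ lies in one of the retained boxes $Q'$ and $(\xi,z)$ lies in the corresponding $V'$. So $(\xi,z)$ is the value at $\hat w$ of a retained branch.

*Step 4: return to the original variables.* Put $\lambda_1=\lambda$ and $q_1=(a/\lambda,\,b/\lambda^2)$. After a shift of indices, a retained branch has the form

$$\xi=\Xi_1(p_1)+\lambda_2\Xi_2(p_2)+\dots+\lambda_2\cdots\lambda_\ell\,\Xi_\ell(p_\ell),\qquad\ell\le\gamma,$$

with $z$ a smooth function of $p_\ell$. Let $u_0=0$ and $u_j=\sum_{i=1}^j\lambda_1\cdots\lambda_i\Xi_i$, a function of $p_j$. Since $\lambda_1(\bar w)=0$, shrinking $W$ makes all the $u_j$ uniformly small on the box. Then $x=\Psi(u_\ell,w)$ has the form (7), with

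$$X_0=\Psi(0,w),\qquad X_j=\Big[\int_0^1\nabla_u\Psi\big((1-\theta)u_{j-1}+\theta u_j,\,w\big)\,d\theta\Big]\Xi_j.$$

Finally, $y^2=\bar y^2+z$ and (10) express $y$ as a smooth function of $p_\ell$. The equivalences in Steps 1 and 3 give (a), and the last paragraph of Step 3 gives (b). ∎

We can now describe the quasi-solution mapping.

**Theorem 3.2** *Let the functions $f_i$ be of class $C^r$, with $\delta+2\le r\le\infty$ or $r=\omega$, and let (3) and (N) hold at $\bar x\in S(\bar w)$. Then there are a neighborhood $U$ of $\bar x$, a box $W$ with $\bar w$ in its interior, and finitely many branches $(x^\nu,y^\nu)$ over $W$, of class $C^{r-1-\delta}$ and depth at most $\delta$, with the following property. Let $D_\nu$ be their domains, and put*

$$\mathcal N(w)=\{\nu:\ w\in D_\nu,\ \ y_i^\nu(w)\ge0\ \text{ and }\ f_i(x^\nu(w),w)\le0\ \text{ for }1\le i\le s\}.$$

*Then for every $w\in W$,*

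$$S(w)\cap U=\{x^\nu(w):\nu\in\mathcal N(w)\},$$

*and for every $x$ in this set,*

$$Y(x,w)=\operatorname{conv}\{y^\nu(w):\nu\in\mathcal N(w),\ x^\nu(w)=x\}.$$

**Proof.** For $E\subset J\subset I$ with $|J|\le n$, let $Y_J$ be the compact set of $y\in Y(\bar x,\bar w)$ that vanish outside $J$. Consider (8) with $F=\nabla_xf_0$ and $g=(f_i)_{i\in J}$, extending its multipliers by zeros. Its rank deficiency is at most $\delta$. By (N), Theorem 3.1 applies with $k=r-1$ at each $\bar y\in Y_J$. Choose finitely many of the resulting neighborhoods $V$ whose interiors cover $\{\bar x\}\times Y_J$. Collect the corresponding branches for all $J$, over a common box $W$.

We claim that, for $U$ and $W$ small, every pair $(x,y)$ with $x\in S(w)\cap U$, $w\in W$ and $y$ a basic multiplier is the value at $w$ of one of these branches. Otherwise there is a sequence of exceptions with $(x,w)\to(\bar x,\bar w)$. By (3) we may assume that the multipliers converge, and also that $J=J(y)$ is constant. Then $E\subset J\subset I$ and $|J|\le n$, and the limit multiplier belongs to $Y_J$. The pairs solve (8) for this $J$ with a Jacobian of full rank, and they eventually lie in one of the chosen $V$. This contradicts Theorem 3.1(b).

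By Theorem 3.1(a), shrinking $W$ once more puts all values $x^\nu(w)$ in $U$. For $\nu\in\mathcal N(w)$, the pair $(x^\nu(w),y^\nu(w))$ satisfies (2). Both formulas follow, since each multiplier set is the convex hull of its basic multipliers. ∎

The objective entered only through the field $F$. The theorem therefore holds equally for variational conditions in which $\nabla_xf_0$ is replaced by any $C^{r-1}$ field, with nondegeneracy in (N) understood as in Theorem 3.1.

A particular parameterization may behave well without (N). As a condition on the unperturbed problem, however, (N) cannot be weakened.

**Theorem 3.3** *Let $g_i=f_i(\cdot,\bar w)$ be of class $C^\infty$, and suppose (N) fails at $\bar x\in S(\bar w)$. Then there are $C^\infty$ functions $\tilde f_i(x,t)$, with $t\in\mathbb R$ and $\tilde f_i(\cdot,0)=g_i$, and a unit vector $c$, such that $\bar x+t^{5/2}c$ is a quasi-solution of the corresponding problem for all small $t>0$. The $\tilde f_i$ are analytic if the $g_i$ are. These quasi-solutions are not a selection of finitely many quotient expansions of class $C^\infty$, of any depth.*

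**Proof.** Take $\bar x=0$. Let (N) fail for $\bar y$ and $J$, and write $H=H(\bar y)$ and $A_i=\nabla g_i(0)$. There are a unit vector $c\in T_J$, a vector $v\in\mathbb R^n$, and $\eta,\zeta\in\mathbb R^J$ with

$$\sum_{i\in J}\eta_iA_i=0,\qquad\langle v,c\rangle=0,\qquad Hc+\sum_{i\in J}\zeta_iA_i+|\eta|^2v=0.\tag{13}$$

Indeed, if $H$ is degenerate on $T_J$, choose $c$ with $Hc\perp T_J$, take $\eta=0$ and $v=0$, and solve for $\zeta$. Otherwise the $A_i$, $i\in J$, are dependent and $H$ is indefinite on $T_J$. Then choose $c$ with $\langle c,Hc\rangle=0$ and a unit vector $\eta$ with $\sum\eta_iA_i=0$, and take $v=-Hc$ and $\zeta=0$.

We shall arrange that, for $t=\tau^2$ and small $\tau>0$, the K-K-T conditions hold at $x=\tau^5c$ with

$$y_i(\tau)=\bar y_i+\tau^2+\tau^3\eta_i+\tau^5\zeta_i\quad(i\in J),\qquad y_i=0\quad(i\notin J).$$

These multipliers have the required signs. By Whitney's theorem on even functions [24], a $C^\infty$ function of $\tau$ whose odd part is $O(\tau^7)$ can be written as $\varphi(\tau^2)+\tau^5\psi(\tau^2)$, with $\varphi,\psi$ of class $C^\infty$ and $\psi(0)=0$. For an analytic function, $\varphi$ and $\psi$ can be taken analytic.

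For $i\in J$ we have $g_i(0)=0$ and $\langle A_i,c\rangle=0$. Hence

$$g_i(\tau^5c)=\varphi_i(\tau^2)+\tau^5\psi_i(\tau^2),\qquad\varphi_i(0)=0,\quad\psi_i(\tau^2)=O(\tau^{10}).$$

Define the constraints by

$$\tilde f_i(x,t)=g_i(x)-\varphi_i(t)+\langle t\eta_iv-\psi_i(t)c,\,x\rangle\quad(i\in J),\qquad\tilde f_i(x,t)=g_i(x)-t\quad(i\notin J).$$

At $(\tau^5c,\tau^2)$ the former vanish, and the latter are negative for small $\tau>0$. Consider

$$R(\tau)=\nabla g_0(\tau^5c)+\sum_{i\in J}y_i(\tau)\nabla_x\tilde f_i(\tau^5c,\tau^2).$$

The gradients in the sum equal $A_i+\tau^2\eta_iv+\tau^5\nabla^2g_i(0)c+O(\tau^{10})$. So $R$ has no terms of order $0$ or $1$, and its terms of orders $3$ and $5$ vanish by (13). Thus $R(\tau)=\varphi(\tau^2)+\tau^5\psi(\tau^2)$ with $\varphi(0)=\psi(0)=0$. Put

$$\tilde f_0(x,t)=g_0(x)-\langle\varphi(t),x\rangle-\langle\psi(t),x\rangle\langle c,x\rangle+\tfrac12\langle\psi(t),c\rangle\langle c,x\rangle^2.$$

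Its gradient in $x$ at $(\tau^5c,\tau^2)$ is $\nabla g_0(\tau^5c)-R(\tau)$, so (2) holds.

If $t^{5/2}c$ were a selection of finitely many expansions, it would agree with one of them along a sequence $t_\nu\downarrow0$. Proposition 2.1 excludes this. ∎

We turn to the single-valued case. By Kojima's theorem [12, Theorem 7.2], under (3) and (4) the set $S(w)$ contains, for $w$ near $\bar w$, exactly one point $x(w)$ near $\bar x$. This point is a local minimizer and depends continuously on $w$.

**Theorem 3.4** *Under the hypotheses of Theorem 3.2 with (4) in place of (N), the solution $x(\cdot)$ is a selection of finitely many quotient expansions of depth at most $\delta$ on a box $W$ around $\bar w$. There are closed sets*

$$W=W_0\supset W_1\supset\dots\supset W_{\delta+1}=\emptyset$$

*such that, near each point of $W_j\setminus W_{j+1}$, the restriction of $x(\cdot)$ to $W_j$ is a selection of finitely many mappings of class $C^{r-1-\delta}$. For every $\delta\ge1$ there is such a problem, with polynomial data, for which neither the depth nor the length of the chain can be reduced, even if only class $C^1$ is required.*

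**Proof.** The first assertion follows from Theorem 3.2. For the second, put $W_{j+1}=W_j'$ and apply Proposition 2.2 repeatedly.

For the last, take the sum of $\delta$ copies of (5), with separate variables and parameters. At the origin there are $2\delta$ active gradients, of rank $\delta$, and (3) and (4) hold. Let $L_j$ be the subspace on which the parameters of the first $j$ copies vanish.

In (5), $x_1=0$ at $w=(\varepsilon,0)$ and $x_1=\varepsilon$ at $w=(\varepsilon,\varepsilon^2)$. So for $j<\delta$, the restriction of the solution to $L_j$ is not Lipschitz continuous near any point of $L_{j+1}$. It cannot be a selection of finitely many $C^1$ mappings there. By induction, every chain with the stated property has $W_j\supset L_j\cap\operatorname{int}W$ for $j\le\delta$. In particular $W_\delta\ne\emptyset$. By Proposition 2.2, expansions of depth less than $\delta$ would give a chain with $W_\delta=\emptyset$. ∎

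## 4 Analytic Data

To make a general continuous subanalytic function analytic, one needs substitutions of powers as well as blowings-up [3]. Under (3) and (N), blowings-up alone put the quasi-solutions on finitely many analytic graphs. A mapping is *piecewise analytic* if it is locally a continuous selection of finitely many analytic mappings.

**Theorem 4.1** *Let the $f_i$ be analytic, and let (3) hold at $\bar x\in S(\bar w)$.*

*(a) If (N) holds, there are a neighborhood $U$ of $\bar x$ and a covering family $\sigma_\mu:M_\mu\to\mathbb R^d$ for a compact neighborhood of $\bar w$ with the following property. Near each point of $M_\mu$ there are finitely many analytic mappings whose values at $z$ include all pairs $(x,y)$ with $x\in S(\sigma_\mu(z))\cap U$ and $y$ a basic multiplier.*

*(b) If (4) holds, the family can be chosen so that each $x\circ\sigma_\mu$ is piecewise analytic, and hence locally Lipschitz continuous and B-differentiable.*

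*(c) If (N) fails, the conclusion of (a) fails for some analytic parameterization of the same unperturbed problem.*

**Proof.** Apply Proposition 2.3 to the branches of Theorem 3.2, and restrict each $M_\mu$ to the preimage of $\operatorname{int}W$. This gives (a), and (b) follows from the continuity of $x(\cdot)$.

For (c), use Theorem 3.3. In dimension one, local blowings-up are open embeddings. So (a) would make $t^{5/2}$ agree, along a sequence $t_\nu\downarrow0$, with a function analytic at $0$. This is impossible. ∎

For polynomial data a single mapping will do. The passage from curves to several parameters in the next proof follows the approach of [3] and [13].

**Theorem 4.2** *Let the $f_i$ be polynomials, and let (3) and (4) hold at $\bar x\in S(\bar w)$. There are an open neighborhood $W$ of $\bar w$, a nonzero polynomial $\Delta(w)$, and a proper mapping $\sigma:M\to\mathbb R^d$ with these properties:*

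*(a) $\sigma$ is a finite composition of blowings-up with nonsingular algebraic centers, and is an isomorphism over $\{\Delta\ne0\}$.*

*(b) Every point of $\sigma^{-1}(W)$ is the origin of local coordinates in which $x\circ\sigma$ agrees, on each closed orthant, with an analytic mapping.*

**Proof.** Conditions (3) and (4) hold at $(x(w),w)$ for all $w$ in a small open ball $W$ about $\bar w$. For (3), take limits of normalized vectors violating it. For (4), take limits of violating multipliers and unit vectors, noting that $J(y)\subset J(y')$ for all $y'$ near $y$.

The mapping $x(\cdot)$ is semialgebraic on $W$. Its components are therefore roots of one squarefree polynomial $Q(w,X)$ of positive degree in $X$. Let $c(w)$ be its leading coefficient. The functions $c(w)x_j(w)$ are roots of a monic polynomial with polynomial coefficients and nonzero discriminant $\Delta_0(w)$. Put $\Delta=c\Delta_0$. Hironaka's theorem [8] provides $\sigma$ as in (a) such that $\Delta\circ\sigma$ is locally a monomial times a nonvanishing function. The same is then true of $c\circ\sigma$ and $\Delta_0\circ\sigma$.

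Fix such coordinates $u$ at a point of $\sigma^{-1}(W)$, and fix an orthant, which we may take to be the positive one. The Abhyankar-Jung theorem [17] states that a monic polynomial with analytic coefficients, whose discriminant is a monomial times a nonvanishing function, has roots that are convergent power series in $u_1^{1/N},\dots,u_d^{1/N}$ for some $N$. These roots are distinct on the open orthant near the origin. By continuity and connectedness, $(cx_j)\circ\sigma$ equals one of them there. Thus $x_j\circ\sigma$ is such a series divided by a monomial.

Give all coordinates except $u_i$ small positive values, and put $u_i=t$. Under $\sigma$ this yields an analytic curve in $W$. Apply Theorem 3.2 at its point $t=0$, and then Proposition 2.1. Along a sequence $t_\nu\downarrow0$, the function $x_j\circ\sigma$ agrees with an analytic function of $t$. Hence the coefficients of all negative and fractional powers of $u_i$ vanish at the chosen values of the other coordinates.

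Those values were arbitrary, so the coefficients vanish identically. As this holds for every $i$, the series is an ordinary convergent power series. The identity extends to the closed orthant by continuity. ∎

In particular, for polynomial data under (3) and (4), the solution is locally Lipschitz continuous outside the zero set of a nonzero polynomial. The corresponding statement for analytic data is false. Our example adapts a construction of Osgood [15].

**Proposition 4.3** *There is a problem with analytic data, satisfying (3) and (4), such that no nonzero analytic germ at $\bar w$ vanishes on the set where $x(\cdot)$ fails to be locally Lipschitz continuous.*

**Proof.** With $x\in\mathbb R^4$ and $w\in\mathbb R^6$, minimize $\frac12(x_1^2+x_2^2)+x_3+x_4$ subject to $\pm g_1\le x_3$ and $\pm g_2\le x_4$, where

$$g_1=w_1x_1-w_2,\qquad g_2=w_3\big(e^{x_1}+e^{\sqrt2x_1}+x_2e^{\sqrt3x_1}\big)-w_4-w_5x_1-w_6x_2.$$

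Conditions (3) and (4) hold at the origin. Write $e_j=e^{\sqrt j\,u}$ for $j=1,2,3$, and put

$$\varphi_5=e_1+\sqrt2e_2,\qquad\varphi_4=e_1+e_2-u\varphi_5,\qquad\varphi_6=e_3.$$

Consider small parameters of the form

$$w=\big(w_1,\ w_1u,\ w_3,\ w_3\varphi_4(u),\ w_3\varphi_5(u),\ w_3\varphi_6(u)\big),\qquad|u|<w_1.\tag{14}$$

Decrease $w_6$ by $\varepsilon$ and increase $w_4$ by $\theta\varepsilon^2$, where $0\le\theta\le1$. At $x=(u,\theta\varepsilon,0,0)$ we then have $g_1=g_2=0$. The gradients in $(x_1,x_2)$ are

$$\nabla g_1=(w_1,0),\qquad\nabla g_2=(\sqrt3w_3e_3\theta\varepsilon,\ \varepsilon).$$

So $(x_1,x_2)+\eta_1\nabla g_1+\eta_2\nabla g_2=0$ with $\eta_2=-\theta$ and $\eta_1=-u/w_1+O(\varepsilon)$. For small $\varepsilon$ both numbers lie in $[-1,1]$, so this point satisfies the K-K-T conditions and is the solution. Comparing $\theta=0$ with $\theta=1$ shows that $x(\cdot)$ is not Lipschitz continuous near any point (14).

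Suppose an analytic germ $R$ vanishes at these points. By the identity theorem it vanishes at (14) for all small $(w_1,w_3,u)$, without the inequality. Write $R=\sum R_{ij}$, with $R_{ij}$ homogeneous of degree $i$ in $(w_1,w_2)$ and of degree $j$ in $(w_3,\dots,w_6)$. The coefficient of $w_1^iw_3^j$ gives

$$R_{ij}(1,u,1,\varphi_4,\varphi_5,\varphi_6)\equiv0.$$

The functions $u,e_1,e_2,e_3$ are algebraically independent, because $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$. The four functions $u,\varphi_4,\varphi_5,\varphi_6$ generate the same field, so they too are algebraically independent. Hence every $R_{ij}$ is zero. ∎

## References

[1] A. Auslender and R. Cominetti, First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions, *Optimization* 21 (1990), 351–363.

[2] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988), 5–42.

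[3] E. Bierstone and P. D. Milman, Arc-analytic functions, *Invent. Math.* 101 (1990), 411–424.

[4] J.-M. Coulomb, J. A. Filar and W. Szczechla, Asymptotic analysis of perturbed mathematical programs, *J. Math. Anal. Appl.* 251 (2000), 132–156.

[5] S. Dempe, Directional differentiability of optimal solutions under Slater's condition, *Math. Programming* 59 (1993), 49–69.

[6] A. V. Fiacco, Sensitivity analysis for nonlinear programming using penalty methods, *Math. Programming* 10 (1976), 287–311.

[7] H. Gfrerer, Hölder continuity of solutions of perturbed optimization problems under Mangasarian-Fromovitz constraint qualification, in *Parametric Optimization and Related Topics*, Akademie-Verlag, 1987.

[8] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, *Ann. of Math.* 79 (1964), 109–326.

[9] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.

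[10] B. Khatana and G. Panda, Second order directional derivative of optimal solution function in parametric programming problem, preprint, Optimization Online, 2025.

[11] D. Klatte and B. Kummer, Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities, *SIAM J. Optim.* 16 (2005), 96–119.

[12] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in *Analysis and Computation of Fixed Points*, Academic Press, 1980, 93–138.

[13] K. Kurdyka and L. Paunescu, Hyperbolic polynomials and multiparameter real-analytic perturbation theory, *Duke Math. J.* 141 (2008), 123–149.

[14] A. B. Levy and R. T. Rockafellar, Sensitivity of solutions in nonlinear programming problems with nonunique multipliers, in *Recent Advances in Nonsmooth Optimization*, World Scientific, 1995, 215–223.

[15] W. F. Osgood, On functions of several complex variables, *Trans. Amer. Math. Soc.* 17 (1916), 1–8.

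[16] F. Pacaud, Sensitivity analysis for parametric nonlinear programming: a tutorial, arXiv:2504.15851, 2025.

[17] A. Parusiński and G. Rond, The Abhyankar-Jung theorem, *J. Algebra* 365 (2012), 29–41.

[18] D. Ralph and S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, *Math. Programming* 70 (1995), 159–172.

[19] S. M. Robinson, Generalized equations and their solutions, Part II: Applications to nonlinear programming, *Math. Programming Study* 19 (1982), 200–221.

[20] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

[21] A. Shapiro, Sensitivity analysis of nonlinear programs and differentiability properties of metric projections, *SIAM J. Control Optim.* 26 (1988), 628–645.

[22] J.-C. Tougeron, *Idéaux de fonctions différentiables*, Springer, 1972.

[23] I. Vainsencher, Complete collineations and blowing up determinantal ideals, *Math. Ann.* 267 (1984), 417–432.

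[24] H. Whitney, Differentiable even functions, *Duke Math. J.* 10 (1943), 159–160.
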